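# Learning Nested Differences beyond the Noise Rate ε/d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer showed that nested differences of $K$ concepts from an intersection-closed class of VC-dimension $d$ can be learned in polynomial time with malicious noise rate $\Omega(\epsilon/d)$, for every $K$. We raise this rate by an unbounded factor. Put $\Gamma=dK/\epsilon$. For arbitrary intersection-closed classes the factor has order $\log\log\Gamma/\log\log\log\Gamma+\log\Gamma/\log 2K$. For axis-parallel rectangles and monomials it has order $\log^2\Gamma/(\log\log\Gamma)^3$, which also exceeds the Kearns–Li rate for decision lists. The results follow from trade-offs between time and noise that hold for all noise rates up to $\epsilon/32$. Our hypotheses are votes of simpler functions rather than nested differences.

## 1 Introduction and preliminaries

We ask how much malicious noise a polynomial-time learner of nested differences can tolerate. Helmbold, Sloan, and Warmuth [10] treated the noise-free case. Auer [2, Theorem 2.1 and Remark 2.2] reached every noise rate $\eta<\epsilon/(2d)$, for any number of shells. The table compares the order of $d\eta/\epsilon$ obtainable from his theorem and from the method of Kearns and Li [12] with the order obtained here. Throughout, $\Gamma=dK/\epsilon$, and our rates are capped at $\epsilon/32$.

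| Underlying class | From [2, 12] | This paper |
|---|---|---|
| any intersection-closed class | $1+\frac{\log\Gamma}{K}$ | $\frac{\log\log\Gamma}{\log\log\log\Gamma}+\frac{\log\Gamma}{\log 2K}$ |
| rectangles | $1+\frac{\log\Gamma}{K}$ | $\frac{\log^2\Gamma}{(\log\log\Gamma)^3}$ |
| monomials (decision lists) | $\log\Gamma$ | $\frac{\log^2\Gamma}{(\log\log\Gamma)^3}$ |

### 1.1 The learning model

Points of a domain $X$ are drawn independently from an unknown distribution $\mathcal D$ and labeled $+$ or $-$ by a target concept. Independently, with probability at most $\eta$, each example is handed to an adversary, who may replace it by any labeled point. The adversary may inspect the whole sample. An algorithm $(\epsilon,\delta)$-learns if, with probability at least $1-\delta$, its hypothesis has error less than $\epsilon$ under $\mathcal D$. The learner knows $d$, $K$ and the bound $\eta$.

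### 1.2 Intersection-closed classes

Let $\mathcal C$ be closed under arbitrary intersections, contain $\emptyset$ and $X$, and have VC-dimension $d\ge1$. We write $\mathrm{CL}(S)$ for the smallest concept containing $S$. The learner accesses $\mathcal C$ only by testing whether $x\in\mathrm{CL}(S)$ for finite $S$. Such tests, arithmetic operations and random draws have unit cost.

A finite set $I$ is *independent over* a concept $H$ if $x\notin\mathrm{CL}(H\cup(I\setminus\{x\}))$ for all $x\in I$. It is then shattered by the closures of its subsets, so $|I|\le d$ (compare [10]). Let $\dim(Z/H)$ be the largest size of a subset of $Z$ that is independent over $H$.

The *basis over $H$* of a sequence is found in one scan, which deletes an entry whenever it lies in the closure of $H$ and the other remaining entries. The basis is independent over $H$. Together with $H$ it has the same closure as the whole sequence together with $H$. Our algorithms store each concept as a basis over $\emptyset$.

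**Lemma 1.1** *Let $Z_1,\dots,Z_{g+1}$ be independent, identically distributed random concepts, and let $H=\mathrm{CL}(Z_1\cup\dots\cup Z_g)$. Then $\mathbf E\dim(Z_{g+1}/H)\le d/(g+1)$.*

**Proof.** For each $k$ choose a largest $I_k\subseteq Z_k$ that is independent over $\mathrm{CL}(\bigcup_{l\ne k}Z_l)$. These sets are disjoint, and their union is independent over $\emptyset$. Hence $\sum_k|I_k|\le d$. By symmetry all terms have the same expectation. □

### 1.3 Nested differences and biased cells

The class $\mathcal C^{(K)}$ consists of the sets $C_1\setminus(C_2\setminus\cdots(C_{K-1}\setminus C_K))$ with shells $C_i\in\mathcal C$. Intersecting each shell with its predecessors, we may assume
$$X=C_0\supseteq C_1\supseteq\dots\supseteq C_K\supseteq C_{K+1}=\emptyset .$$
The *level* of $x$ is the largest $h$ with $x\in C_h$. Its correct label $\ell_h$ is $+$ for odd $h$ and $-$ for even $h$.

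A *weighted sample* gives its examples $(x,l)$ positive weights $\mu(x,l)$ with sum 1. A *cell* is a function $a:X\to[0,1]$. We identify sets with their indicator functions and write $\bar H=X\setminus H$. For a cell $a$ we use the following notation.

- Its weight is $\mu(a)=\sum\mu(x,l)a(x)$, and $\mu^\sigma(a)$ is the contribution of the examples labeled $\sigma$.
- Its bias is $\mathrm{bias}(a)=\mu^+(a)-\mu^-(a)$.
- $N_i(a)$ is the contribution of the wrongly labeled examples outside $C_i$, and $N(a)=N_{K+1}(a)$.
- $\lambda(a)$ is the least level of a sample point with $a(x)>0$, or $K+1$ if there is none.

**Definition 1.2** *A $(\nu,Q)$-finder is a randomized algorithm that takes a weighted sample and runs in time polynomial in $Q$ and the sample size. If $N(X)\le\nu$ for some target in $\mathcal C^{(K)}$, then with probability at least $1/Q$ it outputs a cell $a$ with $|\mathrm{bias}(a)|\ge1/Q$. Its outputs can be evaluated in time $\mathrm{poly}(Q)$. They come from a fixed family with at most $m^Q$ different restrictions to any $m\ge2$ points.*

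The next lemma is Servedio's use of smooth boosting against malicious noise [15], with the weights of MadaBoost [8].

**Lemma 1.3** *Given a $(\nu,Q)$-finder with $\nu\le1/8$, the class $\mathcal C^{(K)}$ can be $(\epsilon,\delta)$-learned with noise rate $\nu\epsilon/4$. The sample size and time are $\mathrm{poly}(Q,1/\nu,1/\epsilon,\log(1/\delta))$.*

**Proof.** Draw $m$ examples and read their labels as $\pm1$. If $m$ is a large enough polynomial, then with probability $1-\delta/3$ at most $\nu\epsilon m/2$ examples are replaced.

Put $\omega(u)=\min\{1,e^{-u}\}$ and start with $f=0$. While $W=\sum\omega(lf(x))\ge\epsilon m/2$, give the examples the weights $\omega(lf(x))/W$. These satisfy $N(X)\le\nu$. Run the finder until it returns a cell $a$ with $|\mathrm{bias}(a)|\ge1/Q$, and add $\pm a/(2Q)$ to $f$, with the sign of the bias.

The function $\phi(u)=\int_u^\infty\omega$ satisfies $\phi(u+v)\le\phi(u)-(v-v^2)\omega(u)$ for $|v|\le1/2$. So each round lowers $\sum\phi(lf(x))$, initially $m$, by at least $W/(4Q^2)$. There are thus at most $R=8Q^2/\epsilon$ rounds. With probability $1-\delta/3$, each needs only $O(Q\log(R/\delta))$ runs of the finder.

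The hypothesis $\mathrm{sign}(f)$ makes fewer than $\epsilon m/2$ mistakes. It therefore errs on at most a fraction $2\epsilon/3$ of the untouched examples, which form a noise-free sample. It belongs to a class with at most $(2m^Q+1)^R$ restrictions to $m$ points, and hence of VC-dimension $V=O(QR\log(QR))$.

We finish with the bound of [1], as stated in [2, Lemma 2.4]. For a suitable constant $c$, take at least $c(V\log(2/\epsilon)+\log(3/\delta))/\epsilon$ noise-free examples. Then with probability $1-\delta/3$, every hypothesis in the class with empirical error at most $2\epsilon/3$ has true error below $\epsilon$. □

Section 2 constructs finders for arbitrary classes, and Section 3 constructs a faster one for rectangles. In both sections $\eta\le\epsilon/32$ and
$$t=2+d\eta/\epsilon,\qquad \nu=\max\{4\eta/\epsilon,\ 1/(8d)\}.$$
Thus $\nu\le1/8$ and $d\nu\le4t$.

## 2 Learning nested differences of arbitrary intersection-closed classes

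Consider the examples of lowest level in a cell. If none is wrongly labeled, the closure of the examples with the other label excludes all of them. Otherwise a basis of those examples contains a wrong one. Auer's algorithm discards bases, and so gives up $O(d)$ examples for each wrong example it removes.

A random subsample can do better, because with small probability it misses the wrong examples of that level. We cannot afford such luck at each of $K$ levels, and we give two ways around this.

The first finder cuts a cell into pieces and relies on luck in only a few of them. By Lemma 1.1, the parts of the other pieces that we want to keep have small dimension over the result. Removing bases from those pieces is therefore cheap. The second finder follows one random piece, which typically meets only $O(t)$ levels.

Both finders use the operations of Figure 1. To *test* a cell means to compute its bias and, if the absolute value is at least a threshold $\beta$, to halt with this cell as output. A cell below the threshold is *balanced*. It satisfies
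$$\mu(a)\le2\mu^\sigma(a)+\beta\qquad\text{for both labels }\sigma. \tag{1}$$

> **Shave**$(a,H,\tau)$
> 1. For each label $\sigma$ put $s=\max\{1,\lceil\mu^\sigma(a)/\tau\rceil\}$ and make $M$ independent trials. A trial draws a uniform position in $\{1,\dots,s\}$ and $s-1$ independent examples labeled $\sigma$, with probabilities proportional to $\mu(x,\sigma)a(x)$. It *accepts* each $x\in X$ which, inserted at that position, belongs to the basis over $H$.
> 2. Let $\phi^\sigma(x)$ be the fraction of trials accepting $x$, and let $\psi^\sigma=\min\{1,4\phi^\sigma\}$.
> 3. Return $e=a\max\{\psi^+,\psi^-\}$.
>
> **Slice**$(a,L,b)$, where $\mu(a)\le Lb$
> 1. Put $a_0=a$.
> 2. For $r=1,\dots,L$: compute $e=\mathrm{Shave}(a_{r-1},\emptyset,b/(25d))$ and test both cells $a_{r-1}\psi^\sigma$. Put $w_r=\min\{a_{r-1},\,e+a/L\}$ and $a_r=a_{r-1}-w_r$.
> 3. Return the *windows* $w_r$ and the remainders $a_r$.
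>
> **Split**$(w,\sigma,p)$
> 1. Draw each example $(x,\sigma)$ independently with probability $1-\exp(-p\,\mu(x,\sigma)w(x))$.
> 2. Let $H$ be the closure of the drawn points. Test $w\bar H$ and return $H$.

*Figure 1: The basic operations.*

**Theorem 2.1** *Let $\mathcal C$ be an intersection-closed class of VC-dimension $d$ over a finite domain $X$. Let $K\ge1$, $0<\epsilon,\delta<1$, $\eta\le\epsilon/32$ and $t=2+d\eta/\epsilon$. Then $\mathcal C^{(K)}$ can be $(\epsilon,\delta)$-learned with malicious noise rate $\eta$, with sample size and time at most*
$$F\cdot\mathrm{poly}\bigl(d,K,1/\epsilon,\log(1/\delta),\log|X|\bigr),$$
*where one may take either*

*(a) $F=\exp(t^{O(t)})$, or*

*(b) $F=(2K)^{O(t)}$.*

*The same bound holds for evaluating the hypothesis. All implied constants are absolute.*

**Remark 2.2** *Part (a) gives polynomial time for $t\le c\log\log\Gamma/\log\log\log\Gamma$, with a small constant $c>0$. This gain over $\epsilon/d$ is unbounded as $d\to\infty$, uniformly in $K$. Part (b) gives polynomial time for $t=O(1+\log\Gamma/\log2K)$.*

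**Remark 2.3** *Auer's algorithm outputs a member of $\mathcal C^{(2K)}$ and needs a smaller sample, which does not depend on the length $\log|X|$ of an example. We improve only the noise rate. The constants in (a) are very large.*

### 2.1 Properties of the basic operations

**Lemma 2.4** *Fix the arguments of Shave, a concept $Z$, a positive number $D\ge\dim(Z/H)$, and $0<\xi<1$. Let $M\ge c\min\{1,\tau,D\tau\}^{-2}\ln(3/\xi)$ for a suitable constant $c$. With probability at least $1-\xi$ both of the following hold.*

*(i) If $\beta\le5D\tau/2$ and both cells $a\psi^\sigma Z$ are balanced, then $\mu(eZ)\le25D\tau$.*

*(ii) If $h=\lambda(a)\le K$ and $H\subseteq C_{h+1}$, then $\lambda(a-e)>h$ or $N_{h+1}(e)\ge\tau/8$.*

**Proof.** If the inserted point is drawn like the others, we get $s$ independent points and an independent uniform position. So for every set $Y$,
$$\mathbf E\,\mu^\sigma(a\phi^\sigma Y)=\frac{\mu^\sigma(a)}{s}\cdot\mathbf E[\text{number of basis points in }Y]. \tag{2}$$
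For $Y=Z$ this is at most $D\tau$. By Hoeffding's inequality we may assume $\mu^\sigma(a\phi^\sigma Z)\le5D\tau/4$ for both labels. Then $\mu^\sigma(a\psi^\sigma Z)\le5D\tau$, and (1) gives (i).

For (ii) take $\sigma=\ell_{h+1}$ and $z=\mu^\sigma(a\bar C_{h+1})$. All examples contributing to $z$ have level $h$, so they are wrongly labeled.

Suppose $z\le\tau/2$. With probability at least $1/2$ a trial draws only points of $C_{h+1}$, and it then accepts every point outside $C_{h+1}$. By Hoeffding's inequality we may assume that at least a quarter of the trials are of this kind. Then $e=a$ outside $C_{h+1}$.

Suppose $z>\tau/2$. Then $\mu^\sigma(a)/s\ge\tau/2$. With probability at least $1-\exp(-1/2)$ the sequence contains a point outside $C_{h+1}$. Since $H\subseteq C_{h+1}$, its basis then does too. So (2) with $Y=\bar C_{h+1}$ is at least $0.19\tau$, and Hoeffding's inequality gives $N_{h+1}(e)\ge\tau/8$. □

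We say that a call of Shave *succeeds* if (i) and (ii) hold. Within Slice we take $Z=X$ and $D=d$. Since $a_r\le(1-r/L)a$, the windows sum to $a$. Suppose that $\beta\le b/10$, all calls succeed, and all tested cells are balanced. Then
$$\mu(w_r)\le2b,\qquad\text{and}\qquad N_{h+1}(w_r)\ge\frac{b}{200d}\ \text{ whenever }\ \lambda(a_{r-1})=\lambda(a_r)=h\le K. \tag{3}$$

The next lemma is a version of the sampling lemma of [9].

**Lemma 2.5** *Let $h\le K$, $\lambda(w)\ge h$, $\sigma=\ell_{h+1}$ and $z=N_{h+1}(w)$. With probability $\exp(-pz)$, Split$(w,\sigma,p)$ draws no point outside $C_{h+1}$. Conditioned on this event, $H\subseteq C_{h+1}$, and $\mu^\sigma(w\bar H)-z$ is nonnegative with expectation at most $d/p$.*

**Proof.** Only the expectation needs an argument. Consider an example $(x,\sigma)$ in $C_{h+1}$ and put $u=\mu(x,\sigma)w(x)$. Let $\pi$ be the conditional probability that $x$ is outside the closure of the other drawn examples. Then $\Pr[x\notin H]=\exp(-pu)\pi$. The probability that $x$ is drawn and is outside the closure of the others is $(1-\exp(-pu))\pi\ge pu\Pr[x\notin H]$. The points for which this happens are independent over $\emptyset$, so $\sum pu\Pr[x\notin H]\le d$. □

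### 2.2 Proof of Theorem 2.1(a)

Put
$$J=\lceil6400d\nu\rceil,\qquad \kappa_n=3200d/n,\qquad c_n=(5J)^n,\qquad \gamma=J^{-2},\qquad g=4J^3,$$
$$B=\lceil5J(4K+4)^{1/J}\rceil,\qquad \rho=\lceil3J\log_2(2B)\rceil+2,\qquad \beta=\frac{B^{-2J}}{16g(K+1)}.$$
The finder runs Clean$(X,J,J,B^{-J})$ from Figure 2. All calls have $j\le J$ and $b\ge B^{-2J}$. In Thin we have $\kappa\ge\kappa_{J-1}\ge1/(2\nu)\ge4$.

> **Clean**$(a,n,j,b)$, where $\mu(a)\le B^jb$, returns a list of concepts.
> 1. Run Slice$(a,B^j,b)$.
> 2. For $r=0$, for $r=B^j$, and for each power of two $r\le B^j$, list the closure of the sample points with $a_r(x)>0$.
> 3. If $n>1$, then for each such $r\ge1$ and each $y$ in Thin$(w_1,\dots,w_r;j)$, list all members of Clean$(y+a_r,n-1,j,b)$.
>
> **Thin** receives $r\le B^j$ consecutive windows with sum $w$, and the number $j$. It inherits $n$ and $b$, puts $\kappa=\kappa_{n-1}$, and returns a list of cells $y\le w$.
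> 1. List $w$ and $0$. For each $\sigma$, run Split$(w,\sigma,5d/(\gamma br))$ independently $\lceil2\rho\exp(J^3)\rceil$ times, and list $wH$ for each result $H$. If $j=0$, stop.
> 2. Divide the windows into at most $B$ consecutive groups. Group $v$ has $r_v\le B^{j-1}$ windows, with sum $w^v$.
> 3. For each group $v$, let $\mathcal Z_v$ be the union of the lists Clean$(y,n-1,j,2b/B)$ over all $y$ in Thin$(\text{group }v;j-1)$.
> 4. Repeat $\rho$ times: draw $g$ groups independently with probabilities $r_v/r$. For every way of picking one concept from $\mathcal Z_v$ per drawn group $v$, let $H$ be the closure of their union and do Step 5.
> 5. For every group $v$, start with $y^v=w^v$ and put $\tau_v=80br_v/(\kappa(K+1))$. Repeat $2K+2$ times: compute $e=\mathrm{Shave}(y^v,H,\tau_v)$, test $y^v\psi^\sigma Z$ for both $\sigma$ and all $Z\in\mathcal Z_v$, and subtract $e$ from $y^v$. Finally list $\sum_v y^v$.

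*Figure 2: The first finder.*

We assume that all tested cells are balanced and derive a contradiction. We also assume that the random events invoked in the next proof occur. Their probability is bounded afterwards.

**Lemma 2.6** *Consider a call of Clean and a level $i\le K+1$ fixed before the call. Under these assumptions its list contains a concept $Z\subseteq C_i$ with*
$$\mu(a\bar Z)\le\kappa_nN_i(a)+c_nb\max\{0,\,i-\lambda(a)\}.$$

**Proof.** We use induction on $n$. Put $\lambda_r=\min\{i,\lambda(a_r)\}$. Call $w_r$ *quiet* if $\lambda_{r-1}=\lambda_r<i$.

For $n>1$ we first analyze Thin. Put $\alpha=8/(n-1)\le8$, and define the profit of removing a cell $e$ by
$$\Pi_h(e)=\kappa N_h(e)-\mu(e).$$
This is nondecreasing in $h$. Consider a block of $r$ windows $w_{s+1},\dots,w_{s+r}$ with sum $w$, of which $q$ are quiet. Put $\Delta=\lambda_{s+r}-\lambda_s$ and $i'=\min\{i,\lambda_{s+r}+1\}$. We show by induction on $j$ that Thin lists a cell $y$ with
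$$\Pi_{i'}(w-y)\ \ge\ \alpha bq-(j+1)\gamma br-4jc_{n-1}b\Delta. \tag{4}$$

*Case 1: $q=0$.* Take $y=w$.

*Case 2: $q>0$ and $\Delta=0$.* All windows are quiet and $i'=\lambda_s+1$. By (3), $z=N_{i'}(w)$ satisfies $\kappa z\ge2\alpha br$. If $\kappa z\ge10br$, then $y=0$ has profit at least $8br$, which suffices.

Otherwise the parameter $p$ of Split satisfies $pz\le J^3$. By Lemma 2.5 and Markov's inequality, each run with $\sigma=\ell_{i'}$ has probability at least $\exp(-J^3)/2$ of returning $H\subseteq C_{i'}$ with $\mu^\sigma(w\bar H)\le z+2d/p$. We assume that one run does. By (1),
$$\mu(w\bar H)\le2z+4d/p+\beta\le2z+\gamma br.$$
Hence $y=wH$ has profit at least $(\kappa-2)z-\gamma br\ge\alpha br-\gamma br$.

*Case 3: $q>0$ and $\Delta\ge1$.* Here $r\ge2$, so $j\ge1$. For each group $v$ take a cell $y_v$ satisfying (4) for that group, with its own parameters $q_v$ and $\Delta_v$. Since $i'-\lambda(y_v)\le\Delta+1\le2\Delta$, the lemma for $n-1$ gives $Z_v\in\mathcal Z_v$ with $Z_v\subseteq C_{i'}$ and
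$$\mu(y_v\bar Z_v)\le\kappa N_{i'}(y_v)+4c_{n-1}b\Delta/B.$$
Combining the two inequalities,
$$\kappa N_{i'}(w^v)-\mu(w^v\bar Z_v)\ \ge\ G_v:=\alpha bq_v-j\gamma br_v-4(j-1)c_{n-1}b\Delta_v-4c_{n-1}b\Delta/B. \tag{5}$$

In Step 4 pick $Z_v$ for each drawn group, so that $H\subseteq C_{i'}$. Put $D_v=\dim(Z_v/H)+d/g$. By Lemma 1.1 and Markov's inequality, each repetition has probability at least $1/2$ of giving
$$\sum_v r_vD_v\le3rd/g. \tag{6}$$
We assume that one does, and that the ensuing calls of Shave succeed for $Z_v$ and $D_v$. The choice of $\beta$ ensures $\beta\le5D_v\tau_v/2$.

Let $e_v=w^v-y^v$ be the part removed in Step 5. There are two possibilities.

- If $\lambda(y^v)\ge i'$ at the end, then $N_{i'}(e_v)=N_{i'}(w^v)$. By Lemma 2.4(i), $\mu(e_v)\le\mu(w^v\bar Z_v)+(2K+2)\cdot25D_v\tau_v$, so we can apply (5).
- Otherwise Lemma 2.4(ii) applies to all $2K+2$ calls, and at most $K+1$ of them raise the level. Hence $N_{i'}(e_v)\ge(K+1)\tau_v/8=10br_v/\kappa$, and $\Pi_{i'}(e_v)\ge8br_v\ge G_v$.

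In both cases
$$\Pi_{i'}(e_v)\ge G_v-4000D_vbr_v/\kappa.$$
By (6), the subtracted terms sum to at most $12000\,dbr/(g\kappa)\le\gamma br$. Summing over the at most $B$ groups proves (4).

We return to Clean. Let $r^*$ be least with $\lambda_{r^*}=i$. If $r^*=0$, the concept listed for $r=0$ has $\mu(a\bar Z)=0$. Otherwise let $q$ be the total number of quiet windows and let $\Delta=i-\lambda(a)$. Since $r^*\le q+\Delta$, Step 2 uses some $r$ with $r^*\le r\le2(q+\Delta)$. The concept listed for this $r$ lies in $C_i$ and satisfies
$$\mu(a\bar Z)\le2br\le4bq+4b\Delta.$$
This suffices if $4bq\le\kappa_nN_i(a)$. By (3), that condition always holds when $n=1$.

Suppose then that $n>1$ and $4bq>\kappa_nN_i(a)$. Take $y$ from (4) for the first $r$ windows, and apply the lemma for $n-1$ to $y+a_r$. Using $2(J+1)\gamma\le4/J\le\alpha/2$, we obtain $Z\subseteq C_i$ with
$$\begin{aligned}\mu(a\bar Z)&\le\kappa_{n-1}N_i(a)-\Pi_i(w-y)+c_{n-1}b\Delta\\&\le\kappa_{n-1}N_i(a)-\frac{4bq}{n-1}+c_nb\Delta\\&\le\Bigl(\kappa_{n-1}-\frac{\kappa_n}{n-1}\Bigr)N_i(a)+c_nb\Delta\ =\ \kappa_nN_i(a)+c_nb\Delta.\qquad\square\end{aligned}$$

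Apply the lemma to the initial call with $i=K+1$. Then $Z=\emptyset$, and
$$1=\mu(X)\le\kappa_J\nu+(5J)^JB^{-J}(K+1)\le\tfrac12+\tfrac14.$$
This is a contradiction. So if the assumed random events occur, some test halts the finder.

*Probability.* Calls of Clean and Thin are nested at most $3J$ deep, and for each call the proof refers to at most $2B$ subcalls. It therefore refers to at most $(2B)^{3J}$ calls in all. Each of these is selected, together with its level, before it makes its own random choices. In each, the repeated experiment of Case 2 or Case 3 fails with probability at most $2^{-\rho}$. These failures total at most $1/4$.

The proof refers to at most $B^J+B(2K+2)$ calls of Shave per call, each with $Z$ and $D$ fixed beforehand. With $M=\mathrm{poly}(d,1/\beta)$ they all succeed with probability at least $3/4$. Thus the finder outputs a cell of absolute bias at least $\beta$ with probability at least $1/2$.

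*Cost.* We have $B^J=J^{O(J)}K$ and $\rho=O(J\log J+\log K)$. If the subcalls of a call return lists of length at most $\Lambda\ge10\rho\exp(J^3)$, then its own list has length at most $\Lambda^{3g}$. Hence all lists have length at most $\exp(J^{O(J)}\ln\ln4K)$.

The total number of calls, tests and stored points is therefore at most $\mathrm{poly}(d,K)\exp(x\ln\ln4K)$ for some $x=J^{O(J)}$. Since $x\ln\ln4K\le x\ln x+\ln4K$ and $J=O(t)$, this is $\mathrm{poly}(d,K)\exp(t^{O(t)})$.

Every cell is determined by that many points of $X$ and that many bits, and can be evaluated from them by closure tests. We thus have a $(\nu,Q)$-finder with $Q=\mathrm{poly}(d,K,\log|X|)\exp(t^{O(t)})$. Lemma 1.3 gives part (a). □

### 2.3 Proof of Theorem 2.1(b)

Put $L=2(K+1)^2$ and $j_0=\lceil\log_4(16K+16)\rceil$. Let $T=c(1+d\nu)\ln2K$ with a large constant $c$, and let $\beta=\exp(-T)/(10L)$. The finder is the random walk of Figure 3.

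> Start with $a=X$ and perform at most $K+1$ stages. Give up whenever the current cell has weight below $\exp(-T)$.
> 1. Run Slice$(a,L,\mu(a)/L)$. Choose a window $w$ with probability proportional to its weight, and choose a uniform label $\sigma$.
> 2. Compute $H=\mathrm{Split}(w,\sigma,16d/\mu(w))$. With probability $\mu(wH)/\mu(w)$, put $a=wH$ and begin the next stage. Otherwise put $w=w\bar H$ and repeat this step. Give up after $j_0$ such attempts.

*Figure 3: The second finder.*

We compare it with a *guided* walk. After choosing a window $w$, the guided walk puts $h=\lambda(w)$ and $\sigma=\ell_{h+1}$. It conditions each Split of the stage on drawing no point outside $C_{h+1}$. The number $z=N_{h+1}(w)$ then stays constant during the stage.

We stop the guided walk if a call of Shave fails. With $M=\mathrm{poly}(d,1/\beta)$ this has probability at most $1/20$.

Let $S$ be the number of windows chosen, and let $A$ be the sum of $pz$ over all calls of Split. By Lemma 2.5, the probability of a guided run under the actual walk is $2^{-S}\exp(-A)$ times its guided probability. All expectations below refer to the guided walk.

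For each stage put $\theta=z/\mu(w)$, where $w$ is the window as first chosen. The possible next cells are disjoint parts of $wC_{h+1}$. Given the concepts $H$, each is entered with probability at most its weight divided by $\mu(w)$. So the expected value of $N(a)/\mu(a)$, counted as zero once the walk has ended, drops by at least $\mathbf E\theta$ in the stage. Therefore
$$\mathbf E\sum\theta\le\nu. \tag{7}$$
This has four consequences.

1. By (3), $\theta\ge1/(400d)$ unless the level rises at the chosen window. There are at most $K+1$ such windows, so one is chosen with probability at most $2(K+1)/L=1/(K+1)$ per stage. Hence $\mathbf ES\le400d\nu+1$.

2. An attempt with current cell $w'$ is reached with probability at most $\mu(w')/\mu(w)$ and has $pz=16dz/\mu(w')$. Hence $\mathbf EA\le16dj_0\nu$.

3. Choosing among $k$ parts in proportion to their weights lowers the logarithm of the weight by at most $\ln k$ in expectation. The expected total decrease is therefore at most $(400d\nu+1)(\ln L+j_0)$.

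4. Consider an attempt with cell $w'$, and count $\mu(w'\bar H)$ as zero if its test halts the walk. By Lemma 2.5 and (1), its expectation is at most $2z+\mu(w')/8+\beta\le2z+\mu(w')/4$. So a stage uses up its attempts with probability at most $4^{-j_0}+8\theta/3$. Over all stages this totals at most $1/16+8\nu/3<0.4$.

For large $c$, Markov's inequality bounds by $0.1$ the probability that $S\ln2+A>T$. It gives the same bound for the probability that the weight falls below $\exp(-T)$. The guided walk cannot complete $K+1$ stages, because each stage raises the level and ends in a cell of positive weight.

So with probability at least $0.35$ the guided walk is halted by a test and has $S\ln2+A\le T$. The actual walk is therefore halted by a test with probability at least $\exp(-T)/3$. Counting cells as before, we get a finder with $Q=\mathrm{poly}(d,\log|X|)(2K)^{O(t)}$. Lemma 1.3 gives part (b). □

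### 2.4 Discussion and related results

The closest earlier result is Auer's theorem [2]. The observation that a basis must contain a wrong example comes from there, and Shave is a randomized form of his basis removal that can be evaluated on new points.

Repeated subsampling to avoid noise is due to Kearns and Li [12]. They turn a noise-free learner with sample size $s$ into one that tolerates noise rate $\Omega((\log s)/s)$. With $s$ of order $dK/\epsilon$, their method takes time exponential in $Kd\eta/\epsilon$. Part (b) replaces the factor $K$ in this exponent by $\log2K$, so it is new only when $K$ grows. Part (a) makes the dependence on $K$ a fixed polynomial.

For classes of constant VC-dimension, Bshouty [5] reaches the optimal error $\eta/(1-\eta)$, up to an arbitrarily small additive term, in polynomial time. Blanc [4] obtains the optimal error for randomized hypotheses, using an oracle for empirical risk minimization. Here $d$ grows and only closure tests are available.

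There is limited room for a better general result. Take $K=1$, constant $\epsilon$, and the subspaces of $\mathbf Z_2^d$. A noise rate $\omega((\log d)/d)$ would give a polynomial-time algorithm for noisy parity at that rate, and we know of none.

## 3 Learning nested differences of rectangles

Axis-parallel rectangles in $\mathbf R^{d/2}$ have VC-dimension $d$. After replacing $x$ by $(x,-x)\in\mathbf R^d$, the shells have the form $C_i=\{x:x_j\ge\theta_{i,j}\text{ for all }j\}$, where
$$-\infty=\theta_{0,j}\le\theta_{1,j}\le\dots\le\theta_{K+1,j}=\infty.$$

Our finder moves two pointers along each coordinate. The slow pointer deletes points. The fast pointer only marks them, and a point is deleted once it has many marks. We will show that at some time a thin slice contains a biased region bounded in only $O(t)$ coordinates. The marks leave only $\mathrm{poly}(t)$ candidates for its boundaries, and a polynomial approximation shows that about $\sqrt t$ of them suffice.

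To break ties, we attach a uniform number $u\in[0,1]$ to each example and extend $\mu$ accordingly. A *$j$-prefix* is an initial segment of the lexicographic order on $(x_j,u)$. The weight of a growing $j$-prefix within any set then varies continuously. We ignore sets of weight zero. Put
$$q=\lceil64d\nu\rceil\ge8,\qquad k=q^2,\qquad L=4d(K+1),\qquad b=\frac1{4dL}.$$

By Buhrman, Cleve, de Wolf, and Zalka [6], for $0<\xi\le1/3$ some real polynomial of degree $O(\sqrt{q\log(1/\xi)})$ is within $\xi$ of the OR function at every point of $\{0,1\}^q$. Let $D=O(\sqrt{q\log q})$ be such a degree for $\xi=1/(16k)$.

> Start with the whole space as $V$ and with empty $j$-prefixes $M_j$. Perform $L$ rounds.
> 1. For each $j$, cut $V$ along the $j$-th order into slices of weight $b/8$. For a slice $E$, the *candidates* are, for each $j'$, one $j'$-prefix for each positive multiple of $b/(64qk)$ up to $\mu(E\cap M_{j'})$, having that weight in $E$. Examine the intersection of $E$ with every collection of at most $D$ of its candidates.
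> 2. Enlarge each $M_j$ so that it gains weight $kb$ in $V$. If less is left, let $M_j$ be the whole space.
> 3. For $j=1,\dots,d$ in turn, delete from $V$ a $j$-prefix of weight $b$ in $V$.
> 4. Delete from $V$ all points that lie in at least $k$ of the sets $M_j$.
>
> Take the examined set $A$ of largest absolute bias. Output the section $\{x:(x,u)\in A\}$ of largest absolute bias.

*Figure 4: The finder for rectangles.*

**Theorem 3.1** *Let $\mathcal C$ be the class of axis-parallel rectangles in $\mathbf R^{d/2}$. Let $K\ge1$, $0<\epsilon,\delta<1$, $\eta\le\epsilon/32$ and $t=2+d\eta/\epsilon$. Then $\mathcal C^{(K)}$ can be $(\epsilon,\delta)$-learned with malicious noise rate $\eta$, with sample size and time*
$$\exp\bigl(O(\sqrt t\,\log^{3/2}t)\bigr)\cdot\mathrm{poly}\bigl(d,K,1/\epsilon,\log(1/\delta)\bigr).$$
*This is polynomial for $t=O(\log^2\Gamma/(\log\log\Gamma)^3)$.*

**Remark 3.2** *Monomials are rectangles restricted to the Boolean cube, and decision lists are nested differences of $O(d)$ monomials. So the theorem covers both.*

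### 3.1 Proof of Theorem 3.1

Step 3 deletes total weight $Ldb=1/4$. Step 2 places marks of total weight at most $Ldkb$ on points of $V$, so Step 4 deletes at most $1/4$. Hence $\mu(V)\ge1/2$ throughout.

*An auxiliary process.* For the analysis we grow $j$-prefixes $Z_j$, initially empty. We go through the pairs $(i,j)$, with $0\le i\le K$ and $1\le j\le d$, in lexicographic order. During the pair $(i,j)$, the prefix $Z_j$ grows from $\{x_j<\theta_{i,j}\}$ to $\{x_j<\theta_{i+1,j}\}$.

Call $j$ *active* if $\mu(Z_j\cap V)>0$. At the start of each round, the process *waits* if $q$ coordinates are active. Otherwise it enlarges the current $Z_j$ by weight $kb$ in $V$, which is a *full move*. If less than that remains for the current pair, it finishes the pair instead, which is a *short move*.

There are at most $d(K+1)=L/4$ short moves, and at most $q$ coordinates are active at any time. At the start of every round,
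$$Z_j\cap V\subseteq M_j. \tag{8}$$
Indeed, both sets are $j$-prefixes, Step 2 advances $M_j$ within $V$ at least as far as a move advances $Z_j$, and deletions preserve the inclusion.

For a move, let $F$ be the part of $V$ added to $Z_j$, and let $F'=F\setminus\bigcup_{j'\ne j}Z_{j'}$. All points of $F'$ have level exactly $i$. The sets $F'$ of different moves are disjoint. Let $U$ be their union. At all times $U$ contains $V\cap\bigcup_jZ_j$.

**Lemma 3.3** *Some move has $|\mathrm{bias}(F')|\ge b/2$.*

**Proof.** We first show $\mu(U)\ge\max\{4\nu,bL\}$. If the process finishes all pairs, then $\mu(U)\ge1/2$, which suffices. Otherwise let $L_1$ be the number of full moves and $L_2$ the number of waiting rounds. Then $L_1+L_2\ge3L/4$.

The sets $F$ containing a given point belong to different coordinates. All these coordinates are active just after the last such move. So each point lies in at most $q$ sets $F$, and
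$$\mu(U)\ge kbL_1/q=qbL_1.$$

In a waiting round, each of the $q$ active coordinates either deletes weight $b$ of $U$ in Step 3 or becomes inactive. Coordinates become inactive at most $L$ times, since each move activates at most one. Thus
$$\mu(U)\ge b(qL_2-L).$$
Averaging the two bounds gives $\mu(U)\ge qbL/4=q/(16d)\ge\max\{4\nu,bL\}$.

The target is constant on each $F'$, so $\sum|\mathrm{bias}(F')|\ge\mu(U)-2\nu\ge bL/2$. There are at most $L$ moves. □

Consider such a move and Step 1 of the same round. The set $F$ is a union of at most $8k$ slices and a remainder of weight at most $b/4$. Hence one slice $E$ satisfies
$$\Bigl|\mathrm{bias}\Bigl(E\setminus\bigcup_{j'\ne j}Z_{j'}\Bigr)\Bigr|\ge\frac b{32k}.$$
At most $q$ of the prefixes $Z_{j'}$ meet $E$. By (8), each differs within $E$ from a candidate, or from $\emptyset$, by weight at most $b/(64qk)$. So there are $Y_1,\dots,Y_q$, each a candidate or empty, with
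$$|\mathrm{bias}(E\setminus(Y_1\cup\dots\cup Y_q))|\ge\frac b{64k}.$$

Let $p$ be a multilinear polynomial of degree at most $D$ that is within $1/(16k)$ of $1-\mathrm{OR}$. Since $\mu(E)=b/8$, the function $E\cdot p(Y_1,\dots,Y_q)$ has absolute bias at least $b/(128k)$.

As $|p|\le2$ on the cube, inclusion–exclusion bounds each coefficient of $p$ by $2^{D+1}$. There are at most $(q+1)^D$ monomials. So one of the examined sets has absolute bias at least
$$\frac{b}{256k(2q+2)^D}.$$
The bias of $A$ is the average of the biases of its sections, so the output satisfies the same bound.

*Cost.* In Step 1 every point of $V$ has fewer than $k$ marks. Thus $\sum_{j'}\mu(E\cap M_{j'})\le kb/8$, and a slice has at most $8qk^2=8q^5$ candidates. The finder therefore examines $\mathrm{poly}(d,K)\,q^{O(D)}$ sets.

The set $V$ is determined by the current $M_j$ and the largest deleted prefix in each coordinate. Hence $A$ is defined by $O(d+D)$ prefixes and has $O(d+D)$ different sections. Each section is a Boolean combination, of a fixed form, of $O(d+D)$ conditions $x_j<\theta$ or $x_j\le\theta$. Such sets have at most $(dm)^{O(d+D)}$ restrictions to $m$ points.

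We have a finder with $Q=\mathrm{poly}(d,K)\,q^{O(D)}$. Since $q=O(t)$, Lemma 1.3 gives the theorem. □

### 3.2 Discussion and related results

Approximating polynomials were used for decision lists by Klivans and Servedio [13], and for agnostic learning of disjunctions by Kalai, Klivans, Mansour, and Servedio [11]. Setting aside points that satisfy many literals appears in Peleg [14] and in Diakonikolas, Kane, and Ren [7]. Our addition is the reduction by two pointers, which leaves $O(t)$ relevant boundaries among $\mathrm{poly}(t)$ candidates whatever $d$ and $K$ are.

For a single disjunction on $n$ variables, Awasthi, Blum, and Sheffet [3] achieve the much better agnostic approximation ratio $O(n^{1/3+\alpha})$, for any $\alpha>0$. We claim no improvement in that case. For an unrestricted number of shells, the best earlier polynomial-time rates known to us are those in the table of Section 1.

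## 4 Conclusion

For polynomial-time learning of nested differences, the noise rate $\epsilon/d$ can be exceeded by an unbounded factor, for all intersection-closed classes and uniformly in the number of shells. For rectangles and monomials the factor is almost $\log^2\Gamma$. We do not know whether a factor of order $\log\Gamma$ is possible for all classes and all $K$, or whether our rates can be reached with nested differences as hypotheses.

## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[2] P. Auer. Learning nested differences in the presence of malicious noise. *Theoretical Computer Science*, 185(1):159–175, 1997. Statement numbers refer to the version of July 6, 1996.

[3] P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

[4] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

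[5] N. H. Bshouty. A new composition theorem for learning algorithms. ECCC Report TR98-013, 1998.

[6] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[7] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[8] C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. In *COLT*, 2000.

[9] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[10] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[11] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37:1777–1805, 2008.

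[12] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 22:807–837, 1993.

[13] A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

[14] D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *Journal of Discrete Algorithms*, 5:55–64, 2007.

[15] R. A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.
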